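# Short Proofs for On-Policy Distillation: Generalization and Pass@k

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao, Dou, and Liu (2026) bound the generalization error of on-policy distillation and show that an exact KL proximal update can raise Pass@1 while lowering Pass@k. We give shorter proofs of both results at full strength, with better constants. The generalization bound follows from one use of Markov's inequality and one of Cauchy–Schwarz, without any concentration theorem. The trade-off follows from a new example in which the teacher cyclically permutes three rare responses of the student. Its KL error is exactly linear in a single parameter, and one instance serves all admissible $k$ at once. We also shorten the two accompanying lower bounds.

## 1 Introduction

In on-policy distillation (OPD), a teacher supervises a student at prefixes that the student has generated (Agarwal et al., 2024; Gu et al., 2024). Yao et al. (2026) prove five theorems about this procedure without designating one as the main theorem. Two have a claim to that role. Theorem 1 is their leading generalization bound, and Theorem 5 is the trade-off between Pass@1 and Pass@k examined in their experiments. We concentrate on these two, prove the other three as well, and keep their numbering.

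We first treat generalization. The original proof of Theorem 1 invokes Bernstein's inequality, bounds a variance by the unknown risk, and solves the resulting implicit inequality. The estimate $e^{-v}\le 1-v/2$ on $[0,1]$ replaces all three steps. This device is classical, so the gain here is a shorter, self-contained proof and not a new technique.

We then treat Pass@k, where the simplification comes from a new construction. The whole example for Theorem 5 is

$$\text{student }(t,\,9t,\,4t,\,1-14t),\qquad \text{teacher }(9t,\,4t,\,t,\,1-14t),$$

used on two equally likely prompts that differ only in which responses are correct.

The source exists as a conference submission (Anonymous, 2026) and as an arXiv preprint (Yao et al., 2026). They phrase the boundedness assumption of Theorem 1 differently, and the preprint states Theorem 5 more strongly. Our statements imply those of both versions. Comparisons of proofs refer to Appendix A of the submission.

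## 2 Related Work

**Generalization bounds.** Bounding an exponential by a chord goes back at least to Hoeffding (1963). Catoni (2007, Section 1.1) notes that working directly with the Laplace transform is simpler than using Bernstein's inequality. The first step of Appendix A.1 is that argument with a fixed parameter. Its conclusion is the case $\lambda=1$ of the Occam bound of McAllester (2013, Theorem 1), who derives it from the relative Chernoff bound. The second step is the standard chi-squared change of measure (see Ohnishi and Honorio, 2021), which the source also uses. For the minimax bound, we keep the source's instance and apply Le Cam's two-point method (see Tsybakov, 2009, Chapter 2). The geometric mixture identity in Eq. (8) is known (van Erven and Harremoës, 2014, Theorem 30), and the source uses it to compute the proximal update.

**Distillation and Pass@k.** Agrawal et al. (2026, Proposition 2) give a three-armed bandit in which a reverse KL step toward a better teacher lowers reward. Ge et al. (2026, Proposition 2) give a two-problem example in which small gradient steps raise Pass@1 and lower Pass@1024, although the teacher is better on both problems. Neither proposition gives the rates of Theorem 5 for all $k\ge2$ at a prescribed KL error. The idea of setting a gain on an easy prompt against a loss on a hard one is due to these authors and to Yao et al. To our knowledge, realizing it by a permutation of rare responses is new.

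## 3 Generalization from On-Policy Samples

A prompt $X$ has law $\rho$, a response $Y$ has $H$ tokens, and $S_h=(X,Y_{<h})$ is the prefix at step $h$. For a policy $\pi$, let $P_\pi$ be the law of $(h,S_h)$ when $Y\sim\pi(\cdot\mid X)$ and $h$ is independent and uniform on $\{1,\dots,H\}$. Given a teacher $\pi_{\mathrm T}$, put $\ell_\pi(s)=\mathrm{KL}(\pi(\cdot\mid s)\|\pi_{\mathrm T}(\cdot\mid s))$. The distillation error is

$$\mathcal E_{\pi_{\mathrm T}}(\pi):=\mathbb E_X\,\mathrm{KL}(\pi(\cdot\mid X)\|\pi_{\mathrm T}(\cdot\mid X))=H\,\mathbb E_{P_\pi}\ell_\pi, \tag{1}$$

where the equality is the chain rule. Logarithms are natural.

### 3.1 The Uniform Upper Bound

A fixed policy $\pi_{\rm old}$ generates $n$ independent trajectories, with prefixes $S_{i,h}$. The training loss and the prefix shift are

$$\widehat{\mathcal R}(\pi):=\frac1n\sum_{i=1}^n\sum_{h=1}^H\ell_\pi(S_{i,h}),\qquad \chi^2_\pi:=\mathbb E_{P_{\pi_{\rm old}}}\Big(\frac{dP_\pi}{dP_{\pi_{\rm old}}}-1\Big)^2, \tag{2}$$

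with $\chi^2_\pi=\infty$ if the density does not exist.

**Theorem 1** (Proved in Appendix A.1)**.** *Let $\mathcal C$ be a countable class of policies with a prefix-free code, both chosen independently of the sample. Let $K(\pi)$ be the code length in nats. Let $G>0$, and suppose $\ell_\pi\le G$ for all $\pi\in\mathcal C$. For $\delta\in(0,1)$, set*

$$B_\pi:=2\widehat{\mathcal R}(\pi)+\frac{2HG\,(K(\pi)+\log\frac1\delta)}{n}.$$

*With probability at least $1-\delta$, all $\pi\in\mathcal C$ with $\chi_\pi^2<\infty$ satisfy*

$$\mathcal E_{\pi_{\mathrm T}}(\pi)\le B_\pi+\sqrt{HG\,B_\pi\,\chi^2_\pi}. \tag{3}$$

The source has $8/3$ in place of the second $2$ in $B_\pi$, so Eq. (3) implies its bound.

The proof uses only that $\ell_\pi$ takes values in $[0,G]$ at prefixes reached by $\pi$ or $\pi_{\rm old}$. It therefore covers the preprint's assumption $\pi(a\mid s)\le W\pi_{\mathrm T}(a\mid s)$, with $G=\log W$. It also covers the submission's clipping convention, in which $\min\{\ell_\pi,G\}$ replaces $\ell_\pi$ in Eq. (2) and on the right of Eq. (1). As in the submission, returning to the unclipped error adds $H\,\mathbb E_{P_\pi}(\ell_\pi-G)_+$.

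### 3.2 The Lower Bound from Missed Prefixes

Exact teacher feedback cannot compensate for prefixes that the sample never visits.

**Theorem 2** (Proved in Appendix A.2)**.** *Let $n,m\ge1$ and $0<\eta<\frac12$. Let $r_1,\dots,r_m$ and $P_1,\dots,P_m$ be positive, with $\sum_jr_j<1$ and $\sum_jP_j<1$. There are prefixes $A_1,\dots,A_m$, a policy $\pi_{\rm old}$, and teachers $\pi^\sigma_{\mathrm T}$ for $\sigma\in\{\pm1\}^m$, all with common support, such that $\pi_{\rm old}$ reaches $A_j$ with probability $r_j$, each teacher reaches it with probability $P_j$, and the following holds. If a possibly randomized learner computes $\pi_n$ from $n$ independent trajectories of $\pi_{\rm old}$ and the teacher's exact next-token distributions along them, then*

$$\max_\sigma\mathbb E_\sigma\big[\mathcal E_{\pi^\sigma_{\mathrm T}}(\pi_n)\big]\ge c_\eta\sum_{j=1}^mP_j(1-r_j)^n,\qquad c_\eta:=1-\sqrt{1-4\eta^2}. \tag{4}$$

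The original proof splits the KL error by token and solves two minimization problems. We pair each teacher with one that the data cannot distinguish from it, and compute one affinity.

## 4 Pass@k under Distillation

**Definition 1** (Pass@k; Chen et al., 2021)**.** Given correctness labels $c(x,y)\in\{0,1\}$, let $p_\pi(x)$ be the probability that $\pi$ answers $x$ correctly. Set

$$\mathsf{Pass}_k(\pi):=\mathbb E_X\big[1-(1-p_\pi(X))^k\big]. \tag{5}$$

### 4.1 The Gap between Student and Teacher

**Theorem 3** (Proved in Appendix A.3)**.** *If $\mathcal E_{\pi_{\mathrm T}}(\pi)\le\varepsilon$, then $|\mathsf{Pass}_k(\pi)-\mathsf{Pass}_k(\pi_{\mathrm T})|\le\min\{1,\sqrt{k\varepsilon/2}\}$ for all $k\ge1$.*

Our proof is essentially the source's and is included for completeness. The next theorem shows that the order is sharp.

**Theorem 4** (Proved in Appendix A.4)**.** *For each $k\ge1$ there are a prompt distribution and a teacher on responses $\{0,1\}$, with $c(x,y)=y$, that have the following property. For every $0<\varepsilon\le\frac1{2k}$, some $\pi$ with the same support satisfies $\mathcal E_{\pi_{\mathrm T}}(\pi)=\varepsilon$ and $\mathsf{Pass}_k(\pi)\le\mathsf{Pass}_k(\pi_{\mathrm T})-\frac18\sqrt{k\varepsilon}$. For $k\ge2$, the two policies have equal Pass@1.*

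The source has the range $\varepsilon\le\frac1{80k}$ and the constant $\frac3{40}$. We modify its example so that the two prompts mirror each other, which leaves only one divergence to estimate.

### 4.2 An Update That Raises Pass@1 and Lowers Pass@k

**Theorem 5** (Proved in Appendix A.5)**.** *Let $\pi_0$ and $\pi_{\mathrm T}$ have common support on a finite response space, and put $\varepsilon_0=\mathcal E_{\pi_{\mathrm T}}(\pi_0)$. For $\alpha\in(0,1)$, let $\pi_+$ minimize*

$$J(\nu):=\alpha\,\mathcal E_{\pi_{\mathrm T}}(\nu)+(1-\alpha)\,\mathbb E_X\mathrm{KL}(\nu(\cdot\mid X)\|\pi_0(\cdot\mid X)) \tag{6}$$

*over all policies. Then $\mathcal E_{\pi_{\mathrm T}}(\pi_+)\le\varepsilon_0$.*

*For $\alpha=\frac12$ and every $0<\varepsilon_0\le\frac1{80}$, there is an instance with two prompts and initial error $\varepsilon_0$ in which $p_{\pi_{\mathrm T}}>p_{\pi_0}$ on both prompts, $\mathcal E_{\pi_{\mathrm T}}(\pi_+)<\varepsilon_0$, and*

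$$\mathsf{Pass}_1(\pi_+)\ge\mathsf{Pass}_1(\pi_0)+\frac{\varepsilon_0}{22},\qquad \mathsf{Pass}_k(\pi_+)\le\mathsf{Pass}_k(\pi_0)-\frac{k\varepsilon_0}{32} \tag{7}$$

*for all integers $2\le k\le\frac1{40\varepsilon_0}$ simultaneously.*

**Proof sketch.** In units of a small number $t$, the student gives three rare responses the masses $(1,9,4)$, and the teacher gives them $(9,4,1)$. A fourth response carries the remainder. The update takes geometric means, giving $(3,6,2)$ before a normalization close to one. On the hard prompt, only the first two responses are correct. Their mass falls from $10$ to $9$, although the teacher's is $13$. On the easy prompt, only the third response is wrong, and its mass falls from $4$ to $2$. Thus Pass@1 gains two units and loses one. In Pass@k, the loss is multiplied by about $k$, while the gain is of order $t^k$.

The source covers the same pairs $(k,\varepsilon_0)$ with denominators $48$ and $160$, using an instance that depends on $k$. It prescribes the update, solves backward for the teacher, and checks the teacher's accuracy by a separate estimate on each prompt. It then bounds the KL error from both sides and tunes the prompt weights by the intermediate value theorem.

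None of these steps is needed here. A permutation preserves the total rare mass, so the fourth response contributes nothing to the KL error, and the other likelihood ratios do not depend on $t$. The error is therefore a constant times $t$. Our example uses four responses where the source's uses three. Neither version of its theorem restricts this number.

## 5 Conclusion

The generalization bound for OPD needs only an elementary bound on $e^{-v}$, Markov's inequality, and Cauchy–Schwarz. The minimax bound and the proximal update both follow from one identity for geometric mixtures. When the teacher permutes the student's rare responses, the trade-off between Pass@1 and Pass@k reduces to arithmetic on six success probabilities.

## A Proofs

Appendices A.2 and A.5 share one identity. Let $P$ and $Q$ have the same finite support, and let $\alpha\in(0,1)$. Put $Z=\sum_yP(y)^{1-\alpha}Q(y)^\alpha$ and $R=P^{1-\alpha}Q^\alpha/Z$. For every distribution $\nu$,

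$$\alpha\,\mathrm{KL}(\nu\|Q)+(1-\alpha)\,\mathrm{KL}(\nu\|P)=\sum_y\nu(y)\log\frac{\nu(y)}{Z\,R(y)}=\mathrm{KL}(\nu\|R)-\log Z. \tag{8}$$

All three expressions are infinite if $\nu$ has mass outside the support. Hence the left side has minimum $-\log Z$, attained only at $\nu=R$.

### A.1 Proof of Theorem 1

*Proof.* For $\pi\in\mathcal C$, put

$$f_\pi=\frac{\ell_\pi}{G},\qquad \mu_\pi=\mathbb E_{P_{\pi_{\rm old}}}f_\pi,\qquad V_{i,\pi}=\frac1H\sum_{h=1}^Hf_\pi(S_{i,h}).$$

The variables $V_{1,\pi},\dots,V_{n,\pi}$ are independent, lie in $[0,1]$, and have mean $\mu_\pi$. Their average is $\widehat{\mathcal R}(\pi)/(HG)$.

**1. Sampling.** We have $e^{-v}\le1-v/2$ on $[0,1]$, since this holds at both endpoints and $e^{-v}$ is convex. Hence

$$\mathbb E\,e^{-V_{i,\pi}}\le1-\mu_\pi/2\le e^{-\mu_\pi/2}.$$

Also $\sum_\pi e^{-K(\pi)}\le1$ (Kraft's inequality). Indeed, $e^{-K(\pi)}$ is the probability that a uniformly random string begins with the codeword of $\pi$, and these events are disjoint. By independence, the nonnegative variable

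$$M:=\sum_{\pi\in\mathcal C}\exp\Big(\frac{n\mu_\pi}2-\sum_{i=1}^nV_{i,\pi}-K(\pi)\Big)$$

therefore has mean at most $1$. By Markov's inequality, $M\le1/\delta$ with probability at least $1-\delta$. On this event every summand is at most $1/\delta$, and taking logarithms gives $HG\mu_\pi\le B_\pi$ for all $\pi$.

**2. Shift.** Let $w=dP_\pi/dP_{\pi_{\rm old}}$. Cauchy–Schwarz and $f_\pi^2\le f_\pi$ give

$$\frac{\mathcal E_{\pi_{\mathrm T}}(\pi)}{HG}=\mu_\pi+\mathbb E_{P_{\pi_{\rm old}}}[(w-1)f_\pi]\le\mu_\pi+\sqrt{\mu_\pi\chi^2_\pi}.$$

Multiply by $HG$ and use $HG\mu_\pi\le B_\pi$ to obtain Eq. (3). □

### A.2 Proof of Theorem 2

*Proof.* We use the source's instance. It has one prompt, a first token in $\{A_1,\dots,A_m,B\}$, and a second token in $\{0,1\}$. The first token is $A_j$ with probability $r_j$ under $\pi_{\rm old}$ and $P_j$ under each teacher. After $A_j$, teacher $\pi_{\mathrm T}^\sigma$ emits $1$ with probability $\frac12+\sigma_j\eta$. All other second tokens are fair bits.

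The joint law of the trajectories and the learner's random seed does not depend on $\sigma$. Fix both, and let $U$ be the set of $j$ for which $A_j$ was not visited. Let $\sigma'$ be $\sigma$ with its signs in $U$ reversed. These two teachers give identical feedback, so the learner returns the same policy $\nu$ for both. Their affinity is

$$Z=\sum_y\sqrt{\pi^\sigma_{\mathrm T}(y)\,\pi^{\sigma'}_{\mathrm T}(y)}=1-\sum_{j\in U}P_j+2\sqrt{\tfrac14-\eta^2}\sum_{j\in U}P_j=1-c_\eta\sum_{j\in U}P_j.$$

Eq. (8) with $\alpha=\frac12$ gives

$$\tfrac12\mathrm{KL}(\nu\|\pi^\sigma_{\mathrm T})+\tfrac12\mathrm{KL}(\nu\|\pi^{\sigma'}_{\mathrm T})\ge-\log Z\ge1-Z=c_\eta\sum_{j\in U}P_j.$$

Since $\sigma\mapsto\sigma'$ is a bijection, the learner's error averaged over all $\sigma$ obeys the same lower bound. Now take expectations over the trajectories and the seed, using $\Pr[j\in U]=(1-r_j)^n$. The maximum over $\sigma$ is at least the average, which proves Eq. (4). □

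### A.3 Proof of Theorem 3

*Proof.* Pinsker's inequality states that $|P(A)-Q(A)|\le\sqrt{\mathrm{KL}(P\|Q)/2}$ for all probability measures $P,Q$ and events $A$ (Tsybakov, 2009, Lemma 2.5). Let $P$ and $Q$ be the laws of a prompt together with $k$ conditionally independent responses from $\pi$ and $\pi_{\mathrm T}$, respectively. The log likelihood ratio is a sum of $k$ terms, so $\mathrm{KL}(P\|Q)=k\,\mathcal E_{\pi_{\mathrm T}}(\pi)\le k\varepsilon$. Take $A$ to be the event that some response is correct. The bound by $1$ is immediate. □

### A.4 Proof of Theorem 4

*Proof.* Put $u=\frac1{2k}$, and write $\mathrm{kl}$ for the KL divergence between Bernoulli laws. As $d$ goes from $0$ to $u$, the quantity $\mathrm{kl}(u-d\|u)$ moves continuously from $0$ to $-\log(1-u)>u\ge\varepsilon$. Choose $d\in(0,u)$ at which it equals $\varepsilon$. The inequality $\log z\le z-1$ gives

$$\varepsilon\le\frac{d^2}{u(1-u)}\le4kd^2,\qquad\text{so}\qquad kd\ge\tfrac12\sqrt{k\varepsilon}.$$

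For $k=1$, take one prompt with teacher success probability $u$ and student success probability $u-d$. The gap is $d$, which suffices.

For $k\ge2$, take two equally likely prompts with success probabilities $p$ and $1-p$. The teacher has $p=u$ and the student has $p=u-d$. By symmetry, the KL error is $\varepsilon$ and both policies have Pass@1 equal to $\frac12$. Their Pass@k is $g(p)=1-\frac12[(1-p)^k+p^k]$. On $[0,u]$, Bernoulli's inequality and $p^{k-1}\le p$ give

$$g'(p)=\tfrac k2\big[(1-p)^{k-1}-p^{k-1}\big]\ge\tfrac k2(1-kp)\ge\tfrac k4.$$

Thus $g(u)-g(u-d)\ge kd/4\ge\frac18\sqrt{k\varepsilon}$. □

### A.5 Proof of Theorem 5

*Proof.* **1. The update.** By Eq. (8), the objective at each prompt is uniquely minimized by the distribution proportional to $\pi_0^{1-\alpha}\pi_{\mathrm T}^\alpha$. Any minimizer of $J$ satisfies

$$\alpha\,\mathcal E_{\pi_{\mathrm T}}(\pi_+)\le J(\pi_+)\le J(\pi_0)=\alpha\varepsilon_0. \tag{9}$$

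This proves the first assertion.

**2. The instance.** Let $D=8\log9-5\log4=10.64\ldots$ and $t=\varepsilon_0/D$. Then $\varepsilon_0/11\le t\le\varepsilon_0/10\le1/800$. On each of two equally likely prompts, set

$$\pi_0=(t,\,9t,\,4t,\,1-14t),\qquad \pi_{\mathrm T}=(9t,\,4t,\,t,\,1-14t).$$

All entries are positive. The initial error is $t\log\frac19+9t\log\frac94+4t\log4=Dt=\varepsilon_0$. For $\alpha=\frac12$, Step 1 gives

$$\pi_+=\frac{(3t,\,6t,\,2t,\,1-14t)}{Z},\qquad Z=1-3t\in[0.99,\,1].$$

Since $\pi_+\ne\pi_0$, the first inequality in Eq. (9) is strict.

On the hard prompt, declare responses 1 and 2 correct. On the easy prompt, declare all but response 3 correct. The success probabilities are:

| Prompt | $\pi_0$ | $\pi_{\mathrm T}$ | $\pi_+$ |
|---|---|---|---|
| Hard | $10t$ | $13t$ | $9t/Z$ |
| Easy | $1-4t$ | $1-t$ | $1-2t/Z$ |

The teacher is strictly more accurate than $\pi_0$ in both rows.

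**3. The pass rates.** Averaging the rows gives

$$\mathsf{Pass}_1(\pi_+)-\mathsf{Pass}_1(\pi_0)=\frac12\Big(\frac{7t}Z-6t\Big)\ge\frac t2\ge\frac{\varepsilon_0}{22}.$$

Now let $2\le k\le\frac1{40\varepsilon_0}$ and put $s=kt$. Then $s\le\frac1{400}$ and $(4t)^k\le(4t)^2\le4s^2$. The first two inclusion–exclusion bounds read $kp-\frac12(kp)^2\le1-(1-p)^k\le kp$. Applying them on the hard prompt yields

$$\begin{aligned}
2\,\mathsf{Pass}_k(\pi_0)&\ge(10s-50s^2)+(1-4s^2)\ge1+9.8s,\\
2\,\mathsf{Pass}_k(\pi_+)&\le 9s/Z+1\le1+9.1s.
\end{aligned}$$

Pass@k therefore falls by at least $0.35s\ge0.35\,k\varepsilon_0/11\ge k\varepsilon_0/32$, which proves Eq. (7). □
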